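# Exact Sample Thresholds for Block Regularized Lasso with a Growing Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the support union of $K$ sparse $p$-dimensional linear regressions, with independent Gaussian designs, by the $l_1/l_2$-regularized Lasso. For fixed $K$, Wang, Liang and Xing located up to a constant factor the number of samples per task at which this estimator finds the support union and estimates its rows accurately. We determine that threshold with its exact constant, for task-dependent covariance matrices and any $K=e^{o(s)}$, where $s$ is the size of the support union. We then show that finding the support union alone has a different threshold. For isotropic designs, balanced tasks and $K=o(s^{1/5})$, we determine it exactly, for arbitrary row norms and noise level. When $K\gg\log p$, the rows have equal norms and the noise is small, the two thresholds are $2s$ and $2s(\sqrt{\log p}+\sqrt{\log s})/\sqrt K$. The Lasso can therefore select the exact support union with far fewer samples per task than there are active features.

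## 1. Introduction

In sparse linear regression one observes $y=X\beta^*+w$, where $X$ is an $n\times p$ matrix and $\beta^*$ has $s$ nonzero entries. The Lasso (Tibshirani, 1996) estimates $\beta^*$ by $l_1$-penalized least squares. For standard Gaussian designs and strong signals, its support recovery threshold is $n=2s\log(p-s)$ (Wainwright, 2009).

When several regressions share their features, the group penalty of Yuan and Lin (2006) can be applied across tasks. Obozinski, Wainwright and Jordan (2011) analyzed this method for tasks with a common design matrix. In the *multivariate multi-response (MVMR) model*, each task has its own design:
$$y_k=X_k\beta_k^*+w_k,\qquad k=1,\dots,K.\tag{1}$$
Negahban and Wainwright (2011) and Jalali et al. (2010) studied (1) with penalties based on the $l_1/l_\infty$ norm. Wang, Liang and Xing (2013) studied the $l_1/l_2$-regularized Lasso
$$\min_{B\in\mathbb R^{p\times K}}\ \frac1{2n}\sum_{k=1}^K\|y_k-X_k\beta_k\|^2+\lambda\sum_{j=1}^p\|B_j\|,\tag{2}$$
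where $\beta_k$ and $B_j$ are the columns and rows of $B$. For a fixed number of similar tasks, they found that the sample size needed per task falls by a factor of order $K$. This paper finds the exact thresholds for (2) and shows how far that gain continues as $K$ grows.

### 1.1 Main Contributions

We distinguish two goals. *Support recovery* means that the nonzero rows of the solution are exactly those of $B^*$. *Accurate recovery*, the criterion of Wang et al., also requires every row error to be negligible compared with the smallest nonzero row.

Theorems 1 and 2 give the threshold $n_{\rm acc}$ for accurate recovery. The achievability and the converse have the same constant. They allow correlated designs that differ across tasks, and subexponentially many tasks. This threshold always exceeds $s$.

Theorems 3 and 4 give the threshold $n_{\rm sup}$ for support recovery under isotropic designs with balanced tasks. A single formula covers $K\ll\log p$, $K\asymp\log p$ and $K\gg\log p$. In the last regime $n_{\rm sup}/s$ can tend to zero. The Gram matrices on the support are then singular, so the usual analysis, which inverts them, is unavailable.

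### 1.2 Comparison to Previous Results

For fixed $K$, Wang et al. (2013) prove accurate recovery for $n>2(1+v)\rho_u\gamma^{-2}\psi_{\max}\log(p-s)$. Here $\psi_{\max}$ is defined in Section 3.1, $\gamma$ is an incoherence margin, and $\rho_u,\rho_l$ are conditional variance parameters. Their converse has the constant $2(1-v)\rho_l/(2-\gamma)^2$, and its proof takes $v>3/4$. The proved bounds thus differ even for identity covariance.

Theorems 1 and 2 close this gap when $\rho_u$ and $1/\rho_l$ are bounded. They also remove the conditions $s/n\to0$ and $\lambda^2s\to\infty$ from the converse. In their setting with $s\le p/2$, the required size of the smallest row drops from at least $\sigma\sqrt{s\log s/n}$ to any diverging multiple of $\sigma\sqrt{\log p/n}$.

For growing $K$, Kolar, Lafferty and Wasserman (2011) treat the normal means model. Lounici et al. (2011) recover the support by thresholding the group Lasso, under a coherence condition that needs $n\gtrsim s^2$ for Gaussian designs.

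The closest results for $n<s$ are due to Ramesh, Murthy and Tyagi (2019, 2021). For isotropic designs, low noise and entries of comparable size, they show that ranking marginal correlations succeeds when $K\ge C(s/n)^2\log p$ and $n\gtrsim\log p$. For Gaussian rows and $n<s/2$, they show that every estimator needs this order. Their constant is unspecified and carries the fourth power of the dynamic range of the entries. Theorems 3 and 4 show that the Lasso (2) reaches the same order. They also give its exact constant and its exact dependence on the row norms, and in this dependence a very large row has a bounded cost.

Our proofs use several existing ideas.

- Section 4 starts from the primal-dual witness method of Wainwright (2009) and Obozinski et al. (2011).
- Section 5 uses the fixed point equations for block soft thresholding (Donoho, Johnstone and Montanari, 2013).
- We justify those equations through Gordon's inequality, following Stojnic (2013), Thrampoulidis, Oymak and Hassibi (2015), and Miolane and Montanari (2021). Akhtiamov et al. (2024) give a version for several independent matrices.
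- Leave-one-out and Stein arguments for single coordinates appear in Celentano, Montanari and Wei (2023) and Bellec and Zhang (2023).
- Appendix D uses the representation of (2) by ridge regressions (see Haghighatshoar and Caire, 2018). It is related to the degrees of freedom formula of Vaiter et al. (2012).

The additional work here is to control all $p$ selection events at once, with sharp constants, while $K$ and $s/n$ may diverge.

## 2. Problem Formulation and Notations

In (1), the rows of $X_k\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma^{(k)})$, and $w_k\sim\mathcal N(0,\sigma_k^2I_n)$. All designs and noise vectors are independent. The support union $S$ is the set of nonzero rows of $B^*$, and $s=|S|$. All parameters may vary with $p$, and we assume $s\to\infty$ and $p-s\to\infty$. The parameter $\lambda>0$ is deterministic.

### 2.1 Notations

For $j\in S$, let $b_j=\|B_j^*\|$ and $Z_j^*=B_j^*/b_j$. Let $z_k^*\in\mathbb R^S$ be the $k$th column of $Z^*$. Put
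$$b_{\min}=\min_{j\in S}b_j,\quad \sigma_{\max}=\max_k\sigma_k,\quad L=\log p,\quad \Lambda=n\lambda,\quad \|B\|_{\infty,2}=\max_j\|B_j\|.$$
We stack the responses into $y\in\mathbb R^{nK}$. Let $x_{jk}$ be column $j$ of $X_k$, and let $x_j$ be the block diagonal $nK\times K$ matrix with blocks $x_{j1},\dots,x_{jK}$. Then $n$ times the objective in (2) is
$$F(B)=\tfrac12\Big\|y-\sum_jx_jB_j\Big\|^2+\Lambda\sum_j\|B_j\|.$$
"W.h.p." means with probability tending to one. The letters $c,C$ denote positive constants.

We use the following standard facts about a standard Gaussian vector $g$ without further comment.

- A 1-Lipschitz function of $g$ has variance at most 1, and each of its tails at distance $x$ from the mean is at most $e^{-x^2/2}$.
- For $q\ge2$, $\|f(g)-\mathbb Ef(g)\|_{L^q}\le C\sqrt q\,\|\nabla f(g)\|_{L^q}$.
- For symmetric $A$, $|g^TAg-\operatorname{tr}A|\le2\|A\|_F\sqrt x+2\|A\|_{\rm op}x$ with probability at least $1-2e^{-x}$.
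- The singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie in $\sqrt{n_1}\pm(\sqrt{n_2}+x)$ with probability at least $1-2e^{-x^2/2}$.
- The law of $\|\theta+g\|$ is stochastically increasing in $\|\theta\|$.

## 3. Main Results

### 3.1 Achievability and Converse for Accurate Recovery

Define
$$\Theta^{(k)}=(\Sigma^{(k)}_{SS})^{-1},\qquad A^{(k)}=\Sigma^{(k)}_{S^cS}\Theta^{(k)},\qquad \Omega^{(k)}=\Sigma^{(k)}_{S^cS^c}-A^{(k)}\Sigma^{(k)}_{SS^c}.$$
Let $\psi_k=z_k^{*T}\Theta^{(k)}z_k^*$ and $\psi_{\max}=\max_k\psi_k$. Let $\mu\in\mathbb R^{S^c\times K}$ have columns $A^{(k)}z_k^*$. For constants $\gamma,C_0>0$, we assume the following.

**(C1)** $\|\mu\|_{\infty,2}\le1-\gamma$ and $\max_{j\notin S}\sum_{i\in S}\max_k|A^{(k)}_{ji}|\le C_0$.

**(C2)** The eigenvalues of every $\Sigma^{(k)}_{SS}$ lie in $[1/C_0,C_0]$.

**(C3)** $\Omega^{(k)}_{jj}\le C_0$ and $\Omega^{(k)}_{ii}+\Omega^{(k)}_{jj}-2\Omega^{(k)}_{ij}\ge1/C_0$ for all $k$ and $i\ne j$.

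For $q\in\mathbb R_+^K$, let $\zeta(q)\in\mathbb R^{S^c\times K}$ have independent columns with laws $\mathcal N(0,q_k\Omega^{(k)})$. Set
$$\Gamma(V)=\inf\{x>0:\|\mu+V/x\|_{\infty,2}\le1\},\qquad G(q)=\big(\mathbb E\,\Gamma(\zeta(q))\big)^2,$$
$$n_{\rm acc}=s+G(\psi_1,\dots,\psi_K).\tag{3}$$
Lemma 2 below shows that $n_{\rm acc}\asymp s+\psi_{\max}\log(p-s)$.

With $D=\max_{j\in S}\sum_{i\in S}\max_k|\Theta^{(k)}_{ji}|$, the conditions on $\lambda$ are as follows.

**(P1)** $\sigma_{\max}^2(K+\log p)=o(n\lambda^2)$.

**(P2)** $\lambda\big(D+\sqrt{s\log s/n}\big)=o(b_{\min})$.

**Theorem 1.** *Assume (C1)–(C3), (P1)–(P2) and $\log K=o(s)$. If $n\ge(1+v)n_{\rm acc}$ for a constant $v>0$, then w.h.p. (2) has a unique solution $\hat B$, its support union is $S$, and*
$$\|\hat B-B^*\|_{\infty,2}\le C\lambda\Big(D+\sqrt{s\log s/n}\Big)=o(b_{\min}).\tag{4}$$

**Theorem 2.** *Assume (C1)–(C3) and $\log K=o(s)$, and let $n\le(1-v)n_{\rm acc}$ for a constant $v>0$. Take any noise levels, any sequence $\lambda>0$ and any sequence $\delta\to0$. Then w.h.p. no solution of (2) has support union $S$ and satisfies $\|\hat B-B^*\|_{\infty,2}\le\delta b_{\min}$.*

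### 3.2 Achievability and Converse for Support Recovery

We now drop the accuracy requirement. The row norms $b_j>0$ are arbitrary and deterministic. The directions $Z_j^*$ may be deterministic, or random and independent of each other, of the designs and of the noise. We assume the following.

**(B1)** $\Sigma^{(k)}=I_p$ and $\sigma_k=\sigma>0$ for all $k$. Also $s\le p/2$ and $K^5=o(s)$.

**(B2)** For each $b>0$, the sum $\sum_{j:b_j=b}\mathbb E(Z^*_{jk})^2$ does not depend on $k$.

**(B3)** $K\max_{j,k}(Z^*_{jk})^4=o_P(\log p)$.

Condition (B2) says that the tasks are balanced. It holds for identical regression vectors, and for any matrix whose nonzero rows have equal norms and whose columns have equal norms. It also holds for an arbitrary matrix after the entries of each row are shuffled independently. Condition (B3) is automatic if $K=o(\log p)$ or if $\max_{j,k}|Z_{jk}^*|=O(K^{-1/4})$.

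Let $g_1,\dots,g_p$ be i.i.d. $\mathcal N(0,I_K)$, and let $e_1$ be the first unit vector. Define
$$t_*=\mathbb E\max_{j\notin S}\|g_j\|,\qquad m(\rho)=\mathbb E\min_{j\in S}\|\sqrt\rho\,b_je_1+g_j\|.\tag{5}$$
The function $m$ is continuous and increases strictly to infinity, and $m(0)\le\sqrt K<t_*$ for large $p$. Let $\rho_*$ solve $m(\rho_*)=t_*$, and put
$$n_{\rm sup}=\sigma^2\rho_*+\sum_{j\in S}\left(1+\frac{t_*^2}K-\frac{2t_*}{\sqrt{K+\rho_*b_j^2}}\right).\tag{6}$$
The first term is the sample size at which active and inactive rows separate under an orthogonal design. The sum is the cost of interference between features.

**Theorem 3.** *Assume (B1)–(B3), and let $n\ge(1+v)n_{\rm sup}$ for a constant $v>0$. There is a deterministic $\lambda$, given in Section 5, for which w.h.p. (2) has a unique solution and its support union is $S$.*

**Theorem 4.** *Assume (B1)–(B3), and let $n\le(1-v)n_{\rm sup}$ for a constant $v>0$. Suppose that either $K=O(\log p)$ or $n\ge vs\sqrt{\log p/K}$. Then for every sequence $\lambda>0$, w.h.p. no solution of (2) has support union $S$.*

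### 3.3 Implications

**Corollary 1 (Accurate recovery).** *Assume (C1)–(C3).*

*(a) If $\Sigma^{(k)}=I_p$ and $K=o(\log(p-s))$, then $n_{\rm acc}\sim2\psi_{\max}\log(p-s)$.*

*(b) If $\Sigma^{(k)}=I_p$ and all $\psi_k$ are equal, then $n_{\rm acc}=s(1+t_*^2/K)$.*

*(c) If $\psi_{\max}\log(p-s)=o(s)$, then for general covariances*
$$n_{\rm acc}\sim s+\max_{j\notin S}\frac{\sum_k\psi_k\Omega^{(k)}_{jj}}{1-\|\mu_j\|^2}.$$
*For identity covariances this equals $2s$.*

*Proof.* Write $\zeta=\zeta(\psi)$. For identity covariances, $\Gamma=\|\cdot\|_{\infty,2}$ and $\sum_k\psi_k=s$, which gives (b). Concentration gives $\mathbb E\Gamma(\zeta)\le\sqrt s+\sqrt{2\psi_{\max}\log(p-s)}$, and the column of largest variance attains the second term asymptotically. Since $\psi_{\max}\ge s/K$, this gives (a).

In (c), uniformly in $j$, we have $\|\zeta_j\|^2=\sum_k\psi_k\Omega^{(k)}_{jj}+o_P(s)$ and $\langle\mu_j,\zeta_j\rangle=o_P(\sqrt s)$. Solve $\max_j\|\mu_j+\zeta_j/x\|^2=1$ for $x\asymp\sqrt s$ and apply Lemma 2. ∎

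**Corollary 2 (Support recovery with equal row norms).** *Let $s\le p/2$ and $b_j=b$ for all $j\in S$.*

*(a) If $K/\log p\to0$, then*
$$n_{\rm sup}\sim\frac{2s\log p}K+\frac{2\sigma^2}{b^2}\big(\sqrt{\log p}+\sqrt{\log s}\big)^2.$$

*(b) Suppose $K/\log p\to\kappa\in(0,\infty)$ and $\log s/\log p\to\alpha$. Let $\tau>1$, $\nu>0$ and $x\in(0,1]$ solve*
$$\tau-1-\log\tau=\frac2\kappa,\qquad x+\nu x^2=\tau,\qquad x-1-\log x+\nu(1-x)^2=\frac{2\alpha}\kappa.$$
*Then*
$$n_{\rm sup}\sim\nu K\sigma^2/b^2+s\Big(1+\tau-2\sqrt{\tau/(1+\nu)}\Big).$$

*(c) If $K/\log p\to\infty$, then*
$$n_{\rm sup}\sim2\Big(s+\frac{K\sigma^2}{b^2}\Big)\frac{\sqrt{\log p}+\sqrt{\log s}}{\sqrt K}.$$

*Proof.* In (a), $t_*\sim\sqrt{2L}$. Selecting $j$ by the first coordinate alone shows that $m(\rho)=\mathbb E\min_j|\sqrt\rho\,b+g_{j1}|+O(\sqrt K)$. This equals $(\sqrt\rho\,b-\sqrt{2\log s})_++o(\sqrt L)$.

For (b), put $\rho b^2=\nu K$. By rotation invariance, $\|\sqrt\rho\,be_1+g_j\|^2/K$ has the law of an average of $K$ i.i.d. copies of $(\sqrt\nu+g_{11})^2$. Its Cramér rate function at the point $x+\nu x^2$ is $\frac12[x-1-\log x+\nu(1-x)^2]$. Hence $t_*^2/K\to\tau$ and $\rho_*b^2/K\to\nu$. The solution is unique, because after eliminating $\nu$ the left side of the last equation decreases strictly in $x$.

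In (c), moderate deviations for the same averages give $t_*^2=K+(2+o(1))\sqrt{KL}$. For $\rho b^2=o(K)$ they give $m(\rho)^2=K+\rho b^2-2\sqrt{K\log s}+o(\sqrt{KL})$. Each summand in (6) is then $(1+o(1))\rho_*b^2/K$. ∎

For balanced tasks with equal row norms and low noise, the gain of a factor $K$ therefore lasts until $K\asymp\log p$. Beyond that point, accurate recovery stalls at $2s$ samples per task, while support recovery keeps improving like $K^{-1/2}$. In particular, the accuracy requirement cannot be removed from Theorem 2.

## 4. Proof of Theorems 1 and 2

For a set $I$ of features, let $R_I(y)$ be the residual of the problem restricted to the rows in $I$, with response $y$. Put
$$r=R_S(y),\qquad T_j=\|x_j^TR_{S\setminus j}(y)\|\quad(1\le j\le p).$$
For $j\in S$, also put $y^j=y-x_jB_j^*$ and $r^j=R_{S\setminus j}(y^j)$. These two vectors are functions of $B^*$, the noise and the features in $S\setminus j$.

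In the proofs, $\hat B$ denotes a minimizer of the problem restricted to $S$, and $\min F$ denotes its value. The next lemma is proved in Appendix A.

**Lemma 1.** *(a) The map $R_I$ is monotone and 1-Lipschitz, and $\|R_I(y)\|/\Lambda$ is nonincreasing in $\Lambda$. A minimizer for the response $y'$ is within $\frac12\|y-y'\|^2$ of the optimal value for the response $y$.*

*(b) If $\max_{j\notin S}T_j<\Lambda$, all solutions of (2) vanish outside $S$. If also $\min_{j\in S}T_j>\Lambda$, the solution is unique and has support union $S$. Conversely, if some solution has support union $S$, then*
$$\max_{j\notin S}T_j\le\Lambda\le\min_{j\in S}T_j.$$

**Lemma 2.** *The function $G$ is homogeneous of degree one and nondecreasing in each coordinate, and $\sqrt G$ is subadditive. Moreover,*
$$G(q)\asymp\sum_kq_k+\max_kq_k\,\log(p-s),$$
*and $\Gamma(\zeta(q))^2/G(q)\to1$ in probability, uniformly in $q\ne0$.*

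*Proof.* The function $\Gamma$ is the gauge of a convex set, so it is sublinear. By (C1), $\frac12\|V\|_{\infty,2}\le\Gamma(V)\le\gamma^{-1}\|V\|_{\infty,2}$.

Write $\zeta(q+q')$ as an independent sum $\zeta(q)+\zeta(q')$. Jensen's inequality gives monotonicity, and sublinearity gives subadditivity.

The upper bound on $G$ follows from concentration of each row norm. For the lower bound, the difference of two rows has expected norm at least $c(\sum_kq_k)^{1/2}$ by (C3). Sudakov's inequality applied to one column gives $c(\max_kq_k\log(p-s))^{1/2}$.

Finally, $\Gamma(\zeta(q))$ is a $C\sqrt{\max_kq_k}$-Lipschitz function of standard Gaussians. This Lipschitz constant is $o(\sqrt{G(q)})$. ∎

*The dual variables outside $S$.* Let $\hat Z_j=x_j^Tr/\Lambda$ and $q_k=\|r_k\|^2/\Lambda^2$. For a sequence $\delta\to0$, let $\mathcal A$ be the event that some restricted minimizer satisfies $\|\hat B-B^*\|_{\infty,2}\le\delta b_{\min}$. On $\mathcal A$ we have $\hat Z_j=\hat B_j/\|\hat B_j\|$ for $j\in S$, so $\|\hat Z_S-Z^*\|_{\infty,2}\le2\delta$.

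Condition on the noise and on the features in $S$. This determines $r$ and $\mathcal A$. Column $k$ of $\hat Z_{S^c}$ is then Gaussian with mean $A^{(k)}\hat z_k$ and covariance $q_k\Omega^{(k)}$, where $\hat z_k$ is column $k$ of $\hat Z_S$. The columns are independent.

By (C1), the mean matrix is within $2C_0\delta$ of $\mu$ in $\|\cdot\|_{\infty,2}$ on $\mathcal A$. Hence, on $\mathcal A$,
$$\Gamma(\hat Z_{S^c}-\mu)=(1+o_P(1))\sqrt{G(q)}+O(\delta).\tag{7}$$
The left side is less than, equal to or greater than 1 according as $\max_{j\notin S}T_j$ is less than, equal to or greater than $\Lambda$.

**Lemma 3.** *Let $n\ge(1+c)s$ and $\lambda=o(b_{\min})$. On $\mathcal A$, outside an event of vanishing probability and uniformly in $k$,*
$$q_k=(1+o(1))\Big(\frac{\psi_k}{n-s}+\frac{(n-s)\sigma_k^2}{\Lambda^2}\Big).$$

*Proof.* Write $X=X_{k,S}$ and $h_k=\hat\beta_k-\beta_k^*$. Let $\Pi$ project onto the orthogonal complement of the range of $X$. Since $\log K=o(s)$, w.h.p. for all $k$ the singular values of $X$ are of order $\sqrt n$ and $\|w_k\|\le C\|\Pi w_k\|$. We have
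$$r_k=\Pi w_k+\Lambda X(X^TX)^{-1}\hat z_k.$$
Let $r_k^*$ be the same expression with $z_k^*$ in place of $\hat z_k$.

On $\mathcal A$, $\|\hat z_k-z_k^*\|\le\delta\|\hat z_k\|+\|h_k\|/b_{\min}$. Also,
$$\Lambda\|\hat z_k\|\le C\sqrt n\|r_k\|,\qquad \sqrt n\|h_k\|\le C\|r_k-w_k\|\le C\|r_k\|.$$
Therefore $\|r_k-r_k^*\|\le C(\delta+\lambda/b_{\min})\|r_k\|$.

By the inverse Wishart law, $\|r_k^*\|^2=\sigma_k^2\chi^2_{n-s}+\Lambda^2\psi_k/\chi^2_{n-s+1}$. Both chi-square variables equal $(1+o_P(1))(n-s)$, uniformly in $k$. ∎

*Proof of Theorem 1.* We first prove (4) for the restricted minimizer. It is unique because $n\ge(1+v)s$.

Fix $j\in S$. Let $B'$ be the minimizer that defines $r^j$, completed by the row $B_j^*$, and let $H=\hat B-B'$. W.h.p., for all $j$,
$$cn\|H\|_F^2\le\|r^j-r\|^2=\sum_{i\in S}\langle H_i,x_i^T(r^j-r)\rangle\le\|H_j\|\big(\|x_j^Tr^j\|+\Lambda\big).$$
The terms with $i\ne j$ were dropped because they are nonpositive, by monotonicity of the subdifferential.

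Now write
$$x_{jk}=x^\perp_{jk}-\sum_{i\in S\setminus j}\frac{\Theta^{(k)}_{ji}}{\Theta^{(k)}_{jj}}\,x_{ik},$$
where $x^\perp_{jk}\sim\mathcal N(0,I_n/\Theta^{(k)}_{jj})$ is independent of $r^j$. Since $\|x_i^Tr^j\|\le\Lambda$, w.h.p. for all $j$,
$$\|x_j^Tr^j\|\le C\Big(\Lambda D+\|r^j\|+\sqrt{\log s}\,\max_k\|r_k^j\|\Big).$$
The decomposition of the residual used in Lemma 3 gives
$$\|r^j\|^2\le C(nK\sigma_{\max}^2+\Lambda^2s/n),\qquad\max_k\|r_k^j\|^2\le C(n\sigma_{\max}^2+\Lambda^2s/n).$$
As $H_j=\hat B_j-B_j^*$, these bounds, (P1) and $D\ge1/C_0$ prove (4).

Thus $\mathcal A$ holds w.h.p. for some $\delta\to0$, and $\lambda=o(b_{\min})$. Lemmas 2 and 3 give
$$\sqrt{G(q)}\le(1+o(1))\sqrt{\frac{G(\psi)}{n-s}}+C\sigma_{\max}\sqrt{\frac{K+L}{n\lambda^2}}\le(1+v)^{-1/2}+o(1).$$
By (7) and Lemma 1(b), $\hat B$ is the only solution of (2). By (4), none of its rows in $S$ vanishes. ∎

*Proof of Theorem 2.* Suppose that the probability of accurate recovery stays bounded away from zero along a subsequence. By (7), so does the probability of $\mathcal A\cap\{G(q)\le1+v/2\}$. On this event $\sum_kq_k\le C_1$ by Lemma 2. Fix $c_1<1/(C_0C_1)$. After passing to a further subsequence, one of three cases holds.

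*Case 1: $n\le(1+c_1)s$.* Append independent rows to $X_{k,S}$ to obtain a matrix $\tilde X_k$ with $\lceil(1+c_1)s\rceil$ rows. Since $\Lambda\hat z_k=\tilde X_k^T(r_k,0)$, we have $q_k\ge\hat z_k^T(\tilde X_k^T\tilde X_k)^{-1}\hat z_k$. Also $\sum_k\|\hat z_k-z_k^*\|^2\le4\delta^2s$. The inverse Wishart law and the singular value bounds then give
$$\sum_kq_k\ge(1-o(1))\frac{\sum_k\psi_k}{c_1s}>C_1,$$
which is a contradiction.

*Case 2: $n>(1+c_1)s$ and $\lambda=o(b_{\min})$.* Lemmas 2 and 3 give
$$G(q)\ge(1-o(1))\frac{G(\psi)}{n-s}\ge\frac{1-o(1)}{1-v},$$
which is a contradiction.

*Case 3: $n>(1+c_1)s$ and $\lambda\ge cb_{\min}$.* Here $\sigma_{\max}\sqrt n\le C\max_k\|r_k\|\le C\Lambda$. Moreover,
$$(1-2\delta)\Lambda s\le\Lambda\sum_{j\in S}\langle\hat Z_j,Z_j^*\rangle=\sum_k\langle X_{k,S}z_k^*,\,w_k-X_{k,S}h_k\rangle.$$
The right side is at most $O_P(\sigma_{\max}\sqrt{ns})+Cns\delta b_{\min}=o_P(\Lambda s)$, which is again a contradiction. ∎

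## 5. Proof of Theorems 3 and 4

We show that, after a suitable scaling, the statistics $T_j$ behave like the norms in (5). Put $\omega=L+\sqrt{KL}$. The following lemma is proved in Appendix B.

**Lemma 4.** *(a) There is $c_0>0$ such that, with probability tending to one uniformly in $\varrho\in\mathbb R^K$,*
$$\max_{j\notin S}\|(\varrho_kg_{jk})_k\|\ge(1+c_0\sqrt{L/K})\|\varrho\|.$$
*Also $\sqrt K+c\sqrt L\le t_*\le\sqrt K+\sqrt{2L}$, so that $t_*^2-K\asymp t_*\sqrt L\asymp\omega$.*

*(b) For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for large $p$,*
$$m((1+\varepsilon)\rho_*)\ge t_*+c_\varepsilon\sqrt L,\qquad m((1-\varepsilon)\rho_*)\le t_*-c_\varepsilon\sqrt L.$$

Until the proofs of the two theorems, we assume
$$n\ge cs\omega/K.\tag{8}$$
Fix a constant $M\ge4$ and let $t_1=M\sqrt{K+L}$. Then (8) implies
$$s/n\le C\sqrt{K/L},\qquad st_1/K=o(n),\qquad t_1^2/n\le CK^{3/2}/s.\tag{9}$$
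In particular $L=o(n)$, so $\max_{j,k}\|x_{jk}\|\le2\sqrt n$ w.h.p.

*Choice of the regularization parameter.* Let $t\in[\sqrt K,t_1]$ and $\rho\ge0$. For $j\in S$, define
$$\chi_j=\|\sqrt\rho B_j^*+g_j\|,\qquad\tilde B_j=(1-t/\chi_j)_+(\sqrt\rho B_j^*+g_j),\qquad\tilde H_j=\tilde B_j-\sqrt\rho B_j^*.$$
Set
$$\tilde N(\rho,t)=\rho\sigma^2+\frac1K\sum_{j\in S}\mathbb E\|\tilde H_j\|^2,\qquad d(\rho,t)=\frac1K\sum_{j\in S}\mathbb E\langle g_j,\tilde H_j\rangle.$$
Gaussian integration by parts and the identity $\|\tilde H_j-g_j\|=\min(\chi_j,t)$ give
$$\mathbb E\langle g_j,\tilde H_j\rangle=\mathbb E\big[K(1-t/\chi_j)_++(t/\chi_j)1_{\chi_j>t}\big],$$
$$\mathbb E\|\tilde H_j\|^2=\mathbb E\min(\chi_j,t)^2-K+2\mathbb E\langle g_j,\tilde H_j\rangle.$$
The last expression is the mean of a nondecreasing function of $\chi_j$. Since $\sigma>0$, the continuous function $\tilde N$ increases strictly to infinity in $\rho$.

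Put $m_j=\sqrt{K+\rho b_j^2}$ and $u_j=(1-t/m_j)_+$, and define
$$N(\rho,t)=\rho\sigma^2+\sum_{j\in S}\Big(\frac{\min(t,m_j)^2-K}K+2u_j\Big).$$
From $\mathbb E\chi_j^2=m_j^2$ and $\operatorname{Var}\chi_j\le1$ we get $\mathbb E(\chi_j-m_j)^2\le2$. Hence, uniformly in $\rho$ and $t$,
$$|\tilde N-N|+\Big|d-\sum_ju_j\Big|\le Cst_1/K=o(n).\tag{10}$$

Differentiation shows that $N$ is concave and increasing in $\rho$, with $N(0,t)=0$, and that $0\le\partial_tN\le2st/K$. At $\rho=\rho_*$ we have $t_*=m(\rho_*)\le\min_jm_j$. It follows that
$$n_{\rm sup}=N(\rho_*,t_*)\ge cs\omega/K.$$
Consequently, moving $t$ from $t_*$ by $\varepsilon\sqrt L$, for small $\varepsilon$, changes $N$ by at most $C\varepsilon n_{\rm sup}$.

Let $\rho(t)$ be the unique solution of $\tilde N(\rho,t)=n$, and set
$$a=n-d(\rho(t),t),\qquad\Lambda(t)=at/\sqrt{\rho(t)}.\tag{11}$$
These are continuous in $t$. Since $N\ge2\sum_ju_j$, (10) gives $n/3\le a\le n$.

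**Proposition 1.** *Assume (B1)–(B3) and (8). Let $t\in[\sqrt K,t_1]$, $\Lambda=\Lambda(t)$, $\rho=\rho(t)$ and $\bar T_j=tT_j/\Lambda$.*

*(i) $\max_{j\notin S}\bar T_j=t_*+o_P(\sqrt L)$.*

*(ii) For fixed $\varepsilon\in(0,1)$, $\min_{j\in S}\bar T_j\ge\min\{m((1-\varepsilon)\rho),2t_1\}-o_P(\sqrt L)$.*

*(iii) If $m(\rho)\le t_*-c\sqrt L$, then w.h.p. $\min_{j\in S}\bar T_j\le t_*-c'\sqrt L$ for some constant $c'>0$.*

The proof needs three lemmas. Multiplying $B^*$, the noise and $\Lambda$ by $\sqrt\rho$ leaves $\bar T_j$ unchanged. We therefore take $\rho=1$, so that $\Lambda=at$, $\bar T_j=T_j/a$ and $\sigma^2\le n$.

Let $\bar b_j=(m_j-t)_+$. Let $\delta$ be any sequence with $K^2/\sqrt s\ll\delta^2\ll K^{-1/2}$. Such a sequence exists by (B1).

**Lemma 5.** *W.h.p., $\sum_k(\|r_k\|-a)^2\le\delta^2n^2$, and every $B\in\mathbb R^{S\times K}$ with $F(B)\le\min F+\delta^2n^2$ satisfies*
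$$\|B-B^*\|_{\infty,2}\le C\delta\sqrt n,\tag{12}$$
$$\sum_j\big|\|B_j\|-\bar b_j\big|\le2s+\sqrt{sn},\tag{13}$$
$$\sum_j\big(\|B_j\|-\bar b_j-3\sqrt L\big)_+^2\le C\delta^2\sqrt K\,n=o(n).\tag{14}$$

**Lemma 6.** *Let $Q_k(B)=(I_n+\Lambda^{-1}\sum_j\|B_j\|x_{jk}x_{jk}^T)^{-1}$.*

*(a) W.h.p., $\operatorname{tr}Q_k(B)=a+o(n)$ uniformly over $k$ and over all $B$ satisfying (13).*

*(b) Fix the designs and a set $I\subseteq S$. At Lebesgue almost every response, $R_I$ has a Jacobian $J$, and some minimizer $B$ of the problem restricted to $I$ satisfies*
$$\sum_k|\operatorname{tr}J_{kk}-\operatorname{tr}Q_k(B)|\le2s.$$
*Here $J_{kk}$ is the diagonal block of $J$ for task $k$.*

These two lemmas are proved in Appendices C and D. They describe the solution as a whole. We now use them to analyze individual rows.

*Analysis of a single row.* For $j\in S$, let $\mathcal F_j$ be generated by $B^*$, the noise and the features in $S\setminus j$. Put
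$$\tilde g_{jk}=x_{jk}^Tr_k^j/\|r_k^j\|,\qquad\theta_j=\min(b_j,3t_1)Z_j^*.$$
Here and below, a zero vector is normalized to a fixed unit vector. Given $\mathcal F_j$, the vector $\tilde g_j$ is standard Gaussian.

**Lemma 7.** *There are $\mathcal F_j$-measurable vectors $\theta_j'$ such that w.h.p., uniformly in $j\in S$, $\|\theta_j'-\theta_j\|=o(\|\theta_j\|)$ and*
$$\big\|a^{-1}x_j^TR_{S\setminus j}(y^j+x_j\theta_j)-\theta_j'-\tilde g_j\big\|=o(\sqrt L).$$

*Proof.* Write $R=R_{S\setminus j}$. Since $r=R(y-x_j\hat B_j)$, the bound (12) gives
$$\|r-r^j\|\le\|x_j(\hat B_j-B_j^*)\|\le C\delta n.\tag{15}$$
Thus $\sum_k(\|r_k^j\|/a-1)^2=o(1)$. As $\max_{j,k}|\tilde g_{jk}|\le3\sqrt L$ w.h.p., we obtain $\|a^{-1}x_j^Tr^j-\tilde g_j\|=o(\sqrt L)$.

It remains to treat $U=x_j^T(R(y^j+x_j\theta_j)-r^j)$. Because $\sigma>0$, the point $y^j+x_j\theta_j$ almost surely avoids the null set in Lemma 6(b). Integration by parts gives
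$$\mathbb E[U_k\mid\mathcal F_j]=a_{jk}\theta_{jk},\qquad a_{jk}=\mathbb E[\operatorname{tr}J_{kk}(y^j+x_j\theta_j)\mid\mathcal F_j]\in[0,n].$$
Define $\theta'_{jk}=a_{jk}\theta_{jk}/a$.

The gradient of $U_k$ with respect to $x_j$ has norm at most $2\|\theta_j\|\max_l\|x_{jl}\|$. The $L^q$ inequality with $q=3L$ and a union bound give $|U_k-a\theta'_{jk}|\le C\sqrt{nL}\,t_1$ for all $j,k$, w.h.p. By (9),
$$\|U/a-\theta_j'\|\le C\sqrt{LKt_1^2/n}=o(\sqrt L).$$

To estimate $a_{jk}$, fix data for which Lemma 6(a) holds, and for which Lemma 5 holds both with $\delta$ and with a large constant multiple of $\delta$. Compute the conditional expectation using an independent copy $x_j'$ of $x_j$.

With probability $1-o(1)$ over $x_j'$, we have $\|x_j'\theta_j\|\le6t_1\sqrt n\le\delta n$. The response $y^j+x_j'\theta_j$ is then within $C\delta n$ of $y-x_j\hat B_j$. Let $B'$ be any minimizer on $S\setminus j$ for this response. By Lemma 1(a), $B'$ completed by the row $\hat B_j$ has objective value at most $\min F+C\delta^2n^2$. The completed matrix therefore satisfies (13).

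Removing one row changes each trace by at most 1, so $\operatorname{tr}Q_k(B')=a+o(n)$. Lemma 6(b) now gives
$$\sum_k\theta_{jk}^2|a_{jk}-a|\le\Big(o(n)+2s\max_k(Z_{jk}^*)^2\Big)\|\theta_j\|^2=o(n)\|\theta_j\|^2,$$
where the last step uses (B3) and (8). Since $|a_{jk}-a|\le3a$, it follows that $\|\theta_j'-\theta_j\|=o(\|\theta_j\|)$. ∎

*Proof of Proposition 1.* (i) Given $r$, the variables $\bar T_j$ for $j\notin S$ have the joint law of $\|(\|r_k\|g_{jk}/a)_k\|$. By Lemma 5, each differs from $\|g_j\|$ by at most $3\delta\max_{j,k}|g_{jk}|=o_P(\sqrt L)$.

(ii) First let $b_j\le3t_1$. Then $\bar T_j=\|\theta_j'+\tilde g_j\|+o(\sqrt L)$ by Lemma 7. Given $\mathcal F_j$, on the event $\|\theta_j'\|^2\ge(1-\varepsilon)b_j^2$, this norm is stochastically larger than $\chi_j'=\|\sqrt{1-\varepsilon}\,b_je_1+g_j\|$. For $x=m(1-\varepsilon)-L^{1/4}$, independence and concentration give
$$\sum_{j\in S}\mathbb P(\chi_j'\le x)\le-\log\mathbb P\big(\min_j\chi_j'>x\big)\to0.$$
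A union bound settles these rows.

If $b_j>3t_1$, monotonicity of $R_{S\setminus j}$ shows that $b\mapsto\langle x_jZ_j^*,R_{S\setminus j}(y^j+bx_jZ_j^*)\rangle$ is nondecreasing. Hence w.h.p., for all such $j$,
$$\bar T_j\ge\langle Z_j^*,\theta_j'+\tilde g_j\rangle-o(\sqrt L)\ge(3-o(1))t_1-3\sqrt L\ge2t_1.$$

(iii) The vectors $\tilde g_j$ are dependent, so we remove a block of features to obtain independent ones.

Call $j\in S$ *weak* if $m_j\le t_*+2\sqrt L$. Weak rows satisfy
$$b_j\le4\sqrt{K+L},\qquad b_j^2\le C\omega,\qquad\bar b_j\le C\sqrt L.$$
W.h.p. all other rows have $\chi_j>t_*$. So with probability at least $1/2$, some weak row has $\chi_j\le m(1)+2$.

Partition the weak rows into at most $3L^2$ blocks of size at most $\max(1,s/L^2)$. Some deterministic block $I$ satisfies $\mathbb P(\min_I\chi_j\le m(1)+2)\ge1/(6L^2)$. By concentration, $\mathbb E\min_I\chi_j\le m(1)+O(\sqrt{\log L})$.

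Let $r^I=R_{S\setminus I}(y-\sum_{j\in I}x_jB_j^*)$ and $g'_{jk}=x_{jk}^Tr_k^I/\|r_k^I\|$. The vectors $g_j'$, $j\in I$, are i.i.d. standard Gaussian and independent of $B^*$. Thus w.h.p.
$$\min_{j\in I}\|B_j^*+g_j'\|\le t_*-\tfrac c2\sqrt L.\tag{16}$$

We claim that $\max_{j\in I}\|r^j-r^I\|=o_P(n\omega/L)$. If $|I|=1$, the two residuals coincide. Otherwise $|I|\le s/L^2$, and (14) gives $\sum_{j\in I}\|\hat B_j\|^2\le Cs/L+o(n)$. Therefore
$$\|r-r^I\|^2\le2\Big\|\sum_{j\in I}x_jB_j^*\Big\|^2+2\Big\|\sum_{j\in I}x_j\hat B_j\Big\|^2\le O_P\Big(\frac{n\omega s}{L^2}\Big)+C(n+s)\Big(\frac sL+o(n)\Big).$$
By (8), $n\omega/L\ge c(n+s)$. The claim now follows from (15).

Let $\varphi_j^2$ be the sum over $k$ of the squared distances between the unit vectors $r_k^j/\|r_k^j\|$ and $r_k^I/\|r_k^I\|$. It is $\mathcal F_j$-measurable. Since $\|r_k^j\|\sim a$, the claim gives $\max_{j\in I}\varphi_j=o_P(\omega/L)$. Given $\mathcal F_j$, the following two facts hold.

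- The difference $\|\tilde g_j\|^2-\|g_j'\|^2$ is a centered Gaussian quadratic form whose matrix has Frobenius norm at most $2\varphi_j$.
- The difference $\langle\theta_j',\tilde g_j\rangle-\langle B_j^*,g_j'\rangle$ is a centered Gaussian with standard deviation at most $\|\theta_j'-B_j^*\|+b_j\min(2,\varphi_j)$.

Use $\min(2,\varphi_j)\le\sqrt{2\varphi_j}$ and $\|\theta_j'\|^2=b_j^2+o(\omega)$, and take a union bound. W.h.p., for all $j\in I$,
$$\big|\|\theta_j'+\tilde g_j\|^2-\|B_j^*+g_j'\|^2\big|\le o(\omega)+CL\varphi_j+C\sqrt{\omega L\varphi_j}=o(\omega).$$
Since $t_*\sqrt L\asymp\omega$, this bound, (16) and Lemma 7 prove (iii). ∎

*Proof of Theorem 3.* Condition (8) holds because $n_{\rm sup}\ge cs\omega/K$. Choose $\varepsilon>0$ so that $\rho_1=\rho_*(1+\varepsilon)/(1-\varepsilon)$ is at most $(1+v/3)\rho_*$. By concavity, $N(\rho_1,t_*)\le(1+v/3)n_{\rm sup}$.

Take $t=t_*+\varepsilon'\sqrt L$, with a constant $\varepsilon'\in(0,\min(1,c_\varepsilon))$ so small that $N(\rho_1,t)\le(1+v/2)n_{\rm sup}$. Set
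$$\lambda=\Lambda(t)/n.$$
By (10), $\rho(t)>\rho_1$. Lemma 4(b) then gives $m((1-\varepsilon)\rho(t))\ge t_*+c_\varepsilon\sqrt L$. By Proposition 1, w.h.p.
$$\max_{j\notin S}\bar T_j<t<\min_{j\in S}\bar T_j.$$
Lemma 1(b) completes the proof. ∎

*Proof of Theorem 4.* We argue along subsequences.

First suppose that $n\le c_0^2sL/(4K)$. W.h.p., if a solution has support union $S$, then
$$s\Lambda^2=\sum_k\|X_{k,S}^Tr_k\|^2\le(\sqrt s+\sqrt n+2\sqrt L)^2\|r\|^2.$$
Since $K=o(s)$, this gives $\Lambda<(1+c_0\sqrt{L/K})\|r\|$. By Lemma 4(a), applied given $r$, the right side is w.h.p. at most $\max_{j\notin S}T_j$. This contradicts Lemma 1(b).

We may therefore assume $n>c_0^2sL/(4K)$. Either hypothesis of the theorem then implies (8).

By the properties of $N$, there is $\varepsilon>0$ such that $N((1-v/3)\rho_*,t)\ge(1-v/2)n_{\rm sup}$ for all $t\ge t_*-\varepsilon\sqrt L$. By (10) and Lemma 4(b),
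$$m(\rho(t))\le t_*-c\sqrt L\qquad\text{for }t_*-\varepsilon\sqrt L\le t\le t_1.\tag{17}$$
Since $\Lambda(t)$ is continuous, the following four cases are exhaustive. In each we show that the necessary condition of Lemma 1(b) fails.

*Case 1: $\Lambda<\Lambda(\sqrt K)$.* Lemma 5 at $t=\sqrt K$ and Lemma 1(a) give $\|r\|/\Lambda\ge1-3\delta/\sqrt K$. By Lemma 4(a), $\max_{j\notin S}T_j>\Lambda$ w.h.p.

*Case 2: $\Lambda=\Lambda(t)$ with $\sqrt K\le t\le t_*-\varepsilon\sqrt L$.* By Proposition 1(i), $\max_{j\notin S}T_j>\Lambda$ w.h.p.

*Case 3: $\Lambda=\Lambda(t)$ with $t_*-\varepsilon\sqrt L\le t\le t_1$.* By (17) and parts (i) and (iii) of Proposition 1, $\min_{j\in S}T_j<\max_{j\notin S}T_j$ w.h.p.

*Case 4: $\Lambda>\Lambda(t_1)$.* Rescale so that $\rho(t_1)=1$. By (17) and the proof of Proposition 1(iii), there is a weak row $j$. It satisfies $4nb_j\le48\Lambda/M$.

At the parameter $\Lambda(t_1)$, Lemma 5 and (15) give $\|r^j\|\le2a\sqrt K\le2\Lambda(t_1)/M$. By Lemma 1(a), $\|r^j\|\le2\Lambda/M$ also holds at the parameter $\Lambda$.

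W.h.p. $T_j\le\|x_j^Tr^j\|+4nb_j$, and $\mathbb E[\|x_j^Tr^j\|^2\mid\mathcal F_j]=\|r^j\|^2$. For $M\ge96$, Markov's inequality gives $\mathbb P(T_j\ge\Lambda)\le16/M^2+o(1)$.

The upper limit of the success probability is thus at most $16/M^2$. Since $M$ is arbitrary, it is zero. ∎

## 6. Conclusions

The $l_1/l_2$-regularized Lasso has separate thresholds for accurate recovery and for support recovery, given by (3) and (6). For balanced isotropic tasks with low noise, they agree to first order when $K\ll\log p$. They can differ by an unbounded factor when $K\gg\log p$.

Several questions remain open. Formula (6) is proved only under (B1)–(B3), and the condition $K^5=o(s)$ comes from our error estimates. When $K\gg\log p$, Theorem 4 does not cover $n=o(s\sqrt{\log p/K})$, a range far below the threshold. The parameter $\lambda$ in Theorem 3 depends on the noise level and the row norms, and we have not analyzed data-driven tuning.

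## Appendix

### A. Proof of Lemma 1

(a) By duality, the optimal value of the problem restricted to $I$ is
$$\Phi(y)=\max\Big\{\langle r,y\rangle-\tfrac12\|r\|^2:\ \|x_j^Tr\|\le\Lambda\text{ for all }j\in I\Big\}.$$
The maximizer is $R_I(y)$. So $R_I$ is the projection onto a closed convex set, and it is the gradient of the convex function $\Phi$.

The vector $R_I(y)/\Lambda$ maximizes $\langle e,y\rangle-\frac\Lambda2\|e\|^2$ over a set that does not depend on $\Lambda$. Adding the optimality inequalities for two values of $\Lambda$ shows that its norm is nonincreasing.

For the response $y$, a minimizer for $y'$ has objective value
$$\Phi(y')+\langle R_I(y'),y-y'\rangle+\tfrac12\|y-y'\|^2\le\Phi(y)+\tfrac12\|y-y'\|^2.$$

(b) The optimality conditions say that $x_j^Tr\in\Lambda\,\partial\|B_j\|$ for each $j$, and all solutions share one residual. This proves the statements about $j\notin S$.

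Let $j\in S$. If a restricted minimizer has $\hat B_j=0$, then $r=R_{S\setminus j}(y)$ and $T_j\le\Lambda$. If $T_j<\Lambda$, then $R_{S\setminus j}(y)$ is dual feasible for $S$. It therefore equals $r$, and every restricted minimizer has $\hat B_j=0$.

Finally, suppose that every solution has support union $S$. The solutions are then the matrices with rows $\eta_jx_j^Tr$, where $\eta\in\mathbb R_+^S$ and $\sum_j\eta_jx_jx_j^Tr=y-r$. If there were two such vectors $\eta$, the line through them would meet the boundary of $\mathbb R_+^S$. This would give a solution with smaller support. ∎

### B. Proof of Lemma 4

(a) The centered variable $W=\sum_k\varrho_k^2(g_{1k}^2-1)$ satisfies $\mathbb EW^4\le15(\mathbb EW^2)^2$. Hence $\mathbb P(W\ge0)\ge c_1$ for an absolute constant $c_1>0$.

Let $x=c_0\sqrt{L/K}$, and let $\mathcal E$ be the event $\|(\varrho_kg_{1k})_k\|\ge(1+x)\|\varrho\|$. Under $\mathcal N(0,(1+x)^2I_K)$, this event has probability at least $c_1$. The relative entropy of that law with respect to $\mathcal N(0,I_K)$ is at most $Kx^2=c_0^2L$. The data processing inequality gives
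$$c_1\log(1/\mathbb P(\mathcal E))\le c_0^2L+\log2.$$
With $c_0^2=c_1/2$ we get $\mathbb P(\mathcal E)\ge cp^{-1/2}$. There are at least $p/2$ independent rows outside $S$, which proves the first claim. The bounds on $t_*$ follow from it and from concentration.

(b) Suppose that $(\sqrt K+t_*)/2\le m(\rho)\le t_*$. Write $\chi_j=\|\sqrt\rho\,b_je_1+g_j\|$ and $Y_j=\sqrt\rho\,b_j+g_{j1}$. Concentration and independence give $\sum_{j\in S}\mathbb P(\chi_j\le\sqrt K+1)\to0$. Also,
$$\mathbb P(\chi_j\le\sqrt K+1)\ge\tfrac12\mathbb P(|Y_j|\le1)\ge c\,\mathbb P(Y_j\le0).$$
So w.h.p. every $Y_j$ is positive. On that event, multiplying $\sqrt\rho$ by $1+\eta$ increases every $\chi_j^2$ by at least
$$\eta^2\rho b_{\min}^2\ge\eta^2(m(\rho)^2-K)\ge c\eta^2\omega.$$
Both minima are within $O_P(1)$ of their means, and $t_*\asymp\omega/\sqrt L$. Hence, for fixed $\eta>0$, we have $m((1+\eta)^2\rho)\ge m(\rho)+c(\eta)\sqrt L$ with $c(\eta)>0$.

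Applying this at $\rho_*$ gives the first bound. Applying it at $(1-\varepsilon)\rho_*$ gives the second, unless $m((1-\varepsilon)\rho_*)<(\sqrt K+t_*)/2$. In that case the second bound follows from (a). ∎

### C. Proof of Lemma 5

*Gaussian comparison.* In this appendix, let $h_k=(\beta_k-\beta_k^*,\sigma)\in\mathbb R^{s+1}$ and $W_k=[-X_{k,S},\,w_k/\sigma]$. The matrices $W_k$ are independent and standard Gaussian, and $F(B)=\max_r\Psi(B,r)$, where
$$\Psi(B,r)=\sum_k\Big(r_k^TW_kh_k-\tfrac12\|r_k\|^2\Big)+\Lambda\sum_j\|B_j\|.$$
Let $\xi_k\in\mathbb R^n$ and $g^{(k)}\in\mathbb R^{s+1}$ be independent standard Gaussian vectors, where the first $s$ coordinates of $g^{(k)}$ are $(g_{jk})_{j\in S}$. Define $\Psi'$ by replacing $r_k^TW_kh_k$ with $\|h_k\|\xi_k^Tr_k-\|r_k\|g^{(k)T}h_k$.

We use the following theorem of Gordon (1985). Let $U$ and $U'$ be centered continuous Gaussian processes on a product of two compact sets. Suppose the covariance of $U$ is everywhere at least that of $U'$, with equality whenever the first indices agree. Then for every continuous deterministic $\phi$, $\min\max(U+\phi)$ is stochastically larger than $\min\max(U'+\phi)$. The minimum is over the first index.

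Condition on $B^*$, and add $\sum_k\xi_k^0\|r_k\|\|h_k\|$ to $\Psi$, with independent standard normal $\xi_k^0$. The covariance of the resulting process exceeds that of $\Psi'$ by
$$\sum_k\big(\|r_k\|\|r_k'\|-r_k^Tr_k'\big)\big(\|h_k\|\|h_k'\|-h_k^Th_k'\big)\ge0.$$
This vanishes if $B=B'$ or $r=r'$.

Put $\epsilon_0=K^2/\sqrt s$, and consider the compact convex sets
$$\mathcal B=\{B:\max_k\|h_k\|\le2\sqrt n\},\qquad\mathcal R=\{r:\max_k\|r_k\|\le2n\}.$$
On $\mathcal B\times\mathcal R$, the added term is $O_P(Kn^{3/2})=O_P(\epsilon_0n^2)$. Apply Gordon's theorem to the two processes, and also to their negatives with the indices exchanged. Up to this error, lower bounds on $\min_B\max_r\Psi'$ and upper bounds on $\max_r\min_B\Psi'$ over compact subsets pass to $\Psi$.

*Bounds on $\Psi'$.* Let $\tilde h_k$ correspond to the matrix $\tilde B$ of Section 5. By rotation invariance, given $Z_j^*$, the matrices $\mathbb E\tilde H_j\tilde H_j^T$ and $\mathbb Eg_j\tilde H_j^T$ are linear combinations of $I_K$ and $Z_j^*Z_j^{*T}$. The coefficients depend on $j$ only through $b_j$. So (B2) and the definitions of $\rho(t)$ and $a$ give, for every $k$,
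$$\mathbb E\|\tilde h_k\|^2=n,\qquad\mathbb Eg^{(k)T}\tilde h_k=n-a.$$

The rows are independent and $\|\tilde H_j-g_j\|\le t$. The variances of these two quantities, summed over $k$, are therefore at most $Cst_1^4+Kn$. By the Cauchy–Schwarz inequality and (9),
$$\sum_k\Big(\big|\|\tilde h_k\|^2-n\big|+\big|g^{(k)T}\tilde h_k-n+a\big|+\big|\|\xi_k\|^2-n\big|\Big)=O_P\big(\sqrt{Ks}\,t_1^2+K\sqrt n\big)=O_P(\epsilon_0n).$$
Thus $\tilde B\in\mathcal B$ w.h.p., and $n^{3/2}\sum_k\big|\|\xi_k\|-\|\tilde h_k\|\big|=O_P(\epsilon_0n^2)$. We may therefore replace $\|\xi_k\|$ by $\|\tilde h_k\|$ in the bounds below.

Define
$$f_k(h)=\|\tilde h_k\|\|h\|-g^{(k)T}h,\qquad F_*=\tfrac12Ka^2+\Lambda\sum_j\mathbb E\|\tilde B_j\|.$$
Then $\sum_k|f_k(\tilde h_k)-a|=O_P(\epsilon_0n)$. The penalty at $\tilde B$ differs from its mean by $O_P(\Lambda\sqrt s)=O_P(\epsilon_0n^2)$. Hence, uniformly over $r\in\mathcal R$,
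$$\Psi'(\tilde B,r)\le F_*-\tfrac12\sum_k(\|r_k\|-a)^2+O_P(\epsilon_0n^2).\tag{18}$$

For a lower bound, take $r_k=\varrho_k\xi_k/\|\xi_k\|$, where $\varrho_k$ is the point of $[0,2a]$ nearest to $f_k=f_k(h_k)$. Then
$$\varrho_kf_k-\tfrac12\varrho_k^2\ge af_k-\tfrac12a^2+\tfrac12\min(|f_k-a|,a)^2.$$
Write $f_k=\Delta_k+(\tilde h_k-g^{(k)})^Th_k$, where $\Delta_k=\|\tilde h_k\|\|h_k\|-\tilde h_k^Th_k\ge0$. Since $a(g_j-\tilde H_j)\in\Lambda\,\partial\|\tilde B_j\|$, the matrix $\tilde B$ minimizes
$$a\sum_k(\tilde h_k-g^{(k)})^Th_k+\Lambda\sum_j\|B_j\|.$$
Therefore, uniformly over $B\in\mathcal B$,
$$\max_{r\in\mathcal R}\Psi'(B,r)\ge F_*+\sum_k\Big(a\Delta_k+\tfrac12\min(|f_k-a|,a)^2\Big)-O_P(\epsilon_0n^2).\tag{19}$$

*Near minimizers of $\Psi'$.* Suppose the sum in (19) is at most $5\delta^2n^2$. Put $\alpha_k=\|h_k\|/\|\tilde h_k\|\le3$ and $d_k=h_k-\alpha_k\tilde h_k$. Direct computation gives
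$$\|d_k\|^2=2\alpha_k\Delta_k,\qquad f_k=\alpha_kf_k(\tilde h_k)-g^{(k)T}d_k.$$
W.h.p. $\max_k\|g^{(k)}\|^2\le2s$. It follows that
$$\sum_k\|d_k\|^2\le C\delta^2n,\qquad\sum_k(\alpha_k-1)^2\le C\delta^2(1+s/n)\le C\delta^2\sqrt K.$$
Consequently,
$$\|B-\tilde B\|_F^2\le C\delta^2\sqrt K\,n=o(n),\qquad\|B_j-B_j^*\|\le3\|\tilde H_j\|+C\delta\sqrt n.$$

We have $\|\tilde B_j\|=(\chi_j-t)_+$. W.h.p.,
$$\sum_j|\chi_j-m_j|\le2s,\qquad\max_j(\chi_j-m_j)\le3\sqrt L,\qquad\max_j\|\tilde H_j\|\le Ct_1=o(\delta\sqrt n).$$
So $B$ belongs to the set $\mathcal T$ defined by (12)–(14) and $\max_k\|h_k\|\le\frac32\sqrt n$. Given $B^*$, this set is deterministic.

*Return to $\Psi$.* By (18), (19) and the minimax theorem, the saddle value of $\Psi$ on $\mathcal B\times\mathcal R$ is $F_*+O_P(\epsilon_0n^2)$. Since $\epsilon_0\ll\delta^2$, the comparison also gives the following two bounds w.h.p.

- For all $B\in\mathcal B\setminus\mathcal T$, we have $F(B)\ge\max_{r\in\mathcal R}\Psi(B,r)\ge F_*+3\delta^2n^2$.
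- For all $r\in\mathcal R$ with $\sum_k(\|r_k\|-a)^2\ge\delta^2n^2$, we have $\min_{B\in\mathcal B}\Psi(B,r)\le F_*-\delta^2n^2/4$.

A saddle point on $\mathcal B\times\mathcal R$ avoids both of these sets, so it is interior. It is therefore a global saddle point, and its second component is the residual. This proves the first assertion, and shows that $\min F=F_*+O_P(\epsilon_0n^2)$.

The convex set $\{F\le\min F+\delta^2n^2\}$ meets $\mathcal T$. It avoids $\mathcal B\setminus\mathcal T$, which contains the boundary of $\mathcal B$. It therefore lies in $\mathcal T$. ∎

### D. Proof of Lemma 6

(a) Let $\eta_j=\bar b_j/\Lambda$ and $\bar Q=(I_n+\sum_j\eta_jx_{jk}x_{jk}^T)^{-1}$. The resolvent identity, (13) and (9) give
$$|\operatorname{tr}Q_k(B)-\operatorname{tr}\bar Q|\le\frac{4n}\Lambda\big(2s+\sqrt{sn}\big)=o(n).$$

Let $\bar Q^{(j)}$ be defined like $\bar Q$ without feature $j$, and let $\pi_j=x_{jk}^T\bar Q^{(j)}x_{jk}$. The two traces differ by at most 1. So w.h.p. $\pi_j=\operatorname{tr}\bar Q+O(\sqrt{nL})$ for all $j$ and $k$. The Sherman–Morrison formula and (10) give
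$$n-\operatorname{tr}\bar Q=\sum_j\frac{\eta_j\pi_j}{1+\eta_j\pi_j},\qquad\sum_j\frac{\eta_ja}{1+\eta_ja}=\sum_ju_j=n-a+o(n).$$
Suppose $\operatorname{tr}\bar Q\ge a+\varepsilon n$ for a fixed $\varepsilon>0$. Then all $\pi_j\ge a$, so $n-\operatorname{tr}\bar Q\ge n-a-o(n)$, which is a contradiction. The case $\operatorname{tr}\bar Q\le a-\varepsilon n$ is excluded in the same way.

(b) The minimizer of smallest Frobenius norm is a semialgebraic function of the response, so it is continuous almost everywhere. The Lipschitz map $R_I$ is differentiable almost everywhere. Fix a response $y$ where both properties hold. Let $B$ be this minimizer and $r$ its residual.

Let $Q$ be the block diagonal matrix with blocks $Q_k(B)$, and now put $\eta_j=\|B_j\|/\Lambda$. The optimality conditions give $B_j=\eta_jx_j^Tr$, so $y=Q^{-1}r$. With primes denoting the same objects at the response $y+\varepsilon e$,
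$$\varepsilon e=(Q')^{-1}(r'-r)+\sum_{j\in I}(\eta_j'-\eta_j)x_jx_j^Tr.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. For every $e$, the vector $e-Q^{-1}Je$ lies in the span of the vectors $x_jx_j^Tr$, $j\in I$.

Thus $Q-J$ has rank at most $s$ and operator norm at most 2. Its nuclear norm is at most $2s$, and this norm bounds $\sum_k|\operatorname{tr}(Q-J)_{kk}|$. ∎
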